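# Tree-based censored regression without truncation: optimal deviation bounds through a coupling of Kaplan–Meier weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lopez, Milhaud and Thérond (2016) bounded the deviations of the Kaplan–Meier weighted criterion of a regression tree, for leaves lying below a fixed time horizon. We remove the horizon. Our bound covers all leaves, has an absolute constant, and requires no tail condition. For every pair of continuous lifetime and censoring distributions, its order in the sample size, the dimension and the confidence level is minimax optimal. The proof rests on an exact coupling. Outside an exponentially unlikely event, and up to a correction at the largest times, the error made with Kaplan–Meier weights is $1+\varepsilon$ times a conditional expectation of the error made with the true weights. This transfers concentration inequalities for i.i.d. sums to Kaplan–Meier integrals over arbitrary classes. We also derive an oracle inequality for a pruned tree without truncation.

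**MSC subject classifications:** Primary 62N01, 62G08; secondary 60E15.

**Keywords and phrases:** Censoring, regression tree, Kaplan–Meier integral, coupling, minimax rate.

## Introduction

The amount of an insurance claim is known only once the claim is settled, and slow claims are often expensive. A regression method for such data must therefore handle long durations, where censoring is heaviest. Lopez, Milhaud and Thérond (2016), hereafter LMT, grow a regression tree in which complete observations carry Kaplan–Meier weights. Their main result, Theorem 1, bounds the deviations of the weighted criterion uniformly over the leaves contained in $\{t\le\tau\}$. The horizon $\tau$ is fixed strictly below the endpoint of the observed durations. One of the exponents in their proof is proportional to $S(\tau)^2\bar G(\tau)^4$, where $S$ and $\bar G$ are the survival functions of the duration and of the censoring, so $\tau$ cannot be sent to this endpoint. In particular, a tree that splits only on the covariates is covered only after truncating the data, which changes the target.

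The later finite-sample results that we know of have a similar restriction. Goldberg (2019) obtains uniform bounds of order $\{S(\tau)\bar G(\tau)\}^{-2}n^{-1/2}$, and a Bernstein inequality with the asymptotic variance for a single function. He asks for an analogue of Talagrand's inequality. Ausset, Clémençon and Portier (2022) allow censoring to depend on the covariates, on a domain where both survival functions are bounded below. Cui and Papanicolaou (2026) give an empirical Bernstein bound at a fixed time. On the whole line, the distribution function has been studied asymptotically by Gill (1983) and Chen and Lo (1997), and in finite samples, with a vanishing weight, by Bitouzé, Laurent and Massart (1999). Stute (1996) gives the central limit theorem for a fixed integral with covariates.

We determine the optimal order of the deviations over all possible leaves, without a horizon and under arbitrarily heavy censoring. LMT and Goldberg treat the estimation of the weights as an additional error. Asymptotically, however, estimated weights are at least as good as true ones (Robins, Rotnitzky and Zhao (1994)). We prove a finite-sample form of this fact that holds in all norms at once. Comparison through a conditional expectation goes back to Hoeffding (1963). Our construction is inspired by the redistribution to the right of Efron (1967), and uses Poisson thinning as in Brémaud and Massoulié (1996). Cutting the time axis at an intermediate quantile is a classical device, see Giné and Guillou (1999).

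Section 1 sets out the model, and Section 2 presents the coupling. Section 3 contains the deviation bound, its optimality, and its consequences for trees. The longer arguments are in the appendices.

## 1. Observations and framework

### 1.1. Censored data

Let $T\ge0$ be a duration, $M$ a response, and $\mathbf X\in\mathbb R^d$, $d\ge1$, a vector of continuous or discrete covariates. Put $Z=(M,\mathbf X)$ and let $F$ be the law of $(T,Z)$. The censoring time $C\ge0$ has distribution function $G$. Both $T$ and $C$ have continuous distributions. We observe $n$ independent copies of $(Y,\delta,\delta M,\mathbf X)$, where $Y=T\wedge C$ and $\delta=\mathbf 1_{T\le C}$. Write
$$S(t)=\mathbb P(T>t),\qquad \bar G=1-G,\qquad \bar H=S\bar G .$$
The identifiability condition of LMT is in force throughout.

**Assumption 1.** *$C$ is independent of $(M,T)$, and $\mathbb P(T\le C\mid T,Z)=\mathbb P(T\le C\mid T)$.*

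Let $O_i=(Y_i,\delta_i,\delta_iZ_i)$ and $\mathcal D=\sigma(O_1,\dots,O_n)$, and let $\mathsf P_n$ be the empirical measure of the $O_i$. If a pair $(T,Z)$ with law $Q$ is censored by an independent $C\sim G$, the resulting observation has law
$$\mathsf P_Q(dt,1,dz)=\bar G(t)\,Q(dt,dz),\qquad \mathsf P_Q(dt,0,0)=Q(T>t)\,G(dt).$$
By Assumption 1, $O_i\sim\mathsf P_F$. We write $Qf=\int f\,dQ$, and $\mathcal C$ denotes an absolute constant that may change from line to line. For $u>0$, set
$$t_u=\inf\{t\ge0:\bar H(t)\le u\},\qquad\text{so that}\quad \bar H(t_u)=u\wedge1 .$$

### 1.2. Kaplan–Meier weights

Let $r(t)=\#\{i:Y_i\ge t\}$, and let $Y_{(1)}<\dots<Y_{(n)}$ be the ordered times. The Kaplan–Meier estimators are
$$\hat S(t)=\prod_{Y_i\le t}\Big(1-\frac{\delta_i}{r(Y_i)}\Big),\qquad 1-\hat G(t)=\prod_{Y_i\le t}\Big(1-\frac{1-\delta_i}{r(Y_i)}\Big).$$
Their product is $r(t+)/n$. The weighted estimator of $F$ is
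$$\hat Ff=\frac1n\sum_{i=1}^n\frac{\delta_if(Y_i,Z_i)}{1-\hat G(Y_i-)}=\sum_{i=1}^n\delta_i\frac{\hat S(Y_i-)}{r(Y_i)}f(Y_i,Z_i). \tag{1.1}$$
It gives mass $1-\hat S(s)$ to $\{t\le s\}$ and mass at most $\hat S(s)$ to $\{t>s\}$.

### 1.3. The criterion of a tree

The algorithm splits at thresholds on the coordinates of $(t,\mathbf x)$. Every leaf therefore belongs to the class $\mathcal A$ of boxes $\prod_{j=0}^d(a_j,b_j]$, where infinite endpoints are allowed. For a loss $\phi$ and $\gamma\in\Gamma\subset\mathbb R$, the criterion on $A$ and its estimator are
$$\mathcal M_A(\gamma)=F[\phi(m,\gamma)\mathbf 1_A],\qquad \hat{\mathcal M}_A(\gamma)=\hat F[\phi(m,\gamma)\mathbf 1_A].$$
For $0<\tau\le\infty$, define
$$\Delta_\tau=\sup_{A\in\mathcal A,\ A\subset\{t\le\tau\}}\ \sup_{\gamma\ne\gamma'}\frac{\big|(\hat{\mathcal M}_A-\mathcal M_A)(\gamma)-(\hat{\mathcal M}_A-\mathcal M_A)(\gamma')\big|}{|\gamma-\gamma'|}. \tag{1.2}$$
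This dominates the quantity bounded in Theorem 1 of LMT, however the tree is grown.

## 2. Comparing Kaplan–Meier weights with the true weights

Section 2.1 gives an identity between random measures, and Section 2.2 turns it into inequalities.

### 2.1. The coupling

For $s$ with $\bar H(s)>0$, define the probability measure
$$\hat F_s=\mathbf 1_{t\le s}\,\hat F+\frac{\hat S(s)}{S(s)}\,\mathbf 1_{t>s}\,F .$$
The point $s$ is used only in proofs, where it will depend on $n$.

**Theorem 1.** *Let $n\ge1$, $0<\varepsilon\le1$ and $\bar H(s)>0$. On an extension of the probability space there is an i.i.d. sample $O'_1,\dots,O'_n$ from $\mathsf P_F$, with empirical measure $\mathsf P'_n$, and an event $\Omega\in\mathcal D$ with*
$$\mathbb P(\Omega^c)\le5\exp\{-\varepsilon^2n\bar H(s)/64\}, \tag{2.1}$$
*such that, almost surely on $\Omega$, we have $\hat S(s)\le(1+\varepsilon)S(s)$ and*
$$E[\mathsf P'_n\mid\mathcal D]=\mathsf P_Q,\qquad Q=\frac{\hat F_s+\varepsilon F}{1+\varepsilon}. \tag{2.2}$$

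*Proof.* Lemma 1 in Appendix A constructs the second sample. If $r'$ is its at-risk process, the lemma gives (2.2) whenever $r(s)\ge1$ and
$$E[r(t)\wedge r'(t)\mid\mathcal D]\ \ge\ a(t):=\frac{n\bar G(t)\hat S(t-)}{1+\varepsilon}\qquad\text{for all }t\le s. \tag{2.3}$$
Let $D=\sup_{t\le s}\{1-r(t)/(n\bar H(t))\}\in[0,1]$, and define $D'$ likewise from $r'$. With $y=\varepsilon/5$, put
$$\Omega=\Big\{D\le y,\quad E[D'\mid\mathcal D]\le y,\quad \sup_{t\le s}\hat S(t)/S(t)\le e^y\Big\}.$$
The convex function $y-2\log(1-y)$ vanishes at $0$ and is less than $\log2$ at $1/5$. Hence $e^y(1-y)^{-2}\le2^\varepsilon\le1+\varepsilon$.

We have $r\wedge r'\ge n\bar H(1-D)(1-D')$ on $[0,s]$. On $\Omega$, therefore, $r(s)\ge1$ and
$$E[r(t)\wedge r'(t)\mid\mathcal D]\ge n\bar H(t)(1-y)^2\ge\frac{n\bar H(t)e^y}{1+\varepsilon}\ge a(t).$$
The bound on $\hat S(s)$ holds because $e^y\le1+\varepsilon$.

Let $\lambda=n\bar H(s)$. Since $D'$ has the law of $D$, Lemma 2, together with Lemma 3 for $g(x)=\sqrt{2x/\lambda}$, gives
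$$\mathbb P(\Omega^c)\le(1+e)e^{-\lambda y^2/2}+e^{-(1-y)\lambda y^2/2}\le5e^{-\lambda\varepsilon^2/64}.\qquad\square$$

**Remark 2.1.** The exponent in (2.1) is optimal up to its constant. Let $T$ be uniform on $[2,3]$. Let $C$ be uniform on $[4,5]$ with probability $q\le1/2$, and uniform on $[0,1]$ otherwise. Take $s=5/2$, so that $\bar H(s)=q/2$. The number $n_U$ of uncensored observations is binomial $(n,q)$, and each has weight $1/n_U$.

The atoms of $\mathsf P'_n$ have mass $1/n$. If some uncensored time is below $s$, then (2.2) forces $q/\{(1+\varepsilon)n_U\}\le1/n$. For any coupling, (2.2) thus fails with probability at least
$$\tfrac12\,\mathbb P\{1\le n_U<nq/(1+\varepsilon)\}\ge\exp\{-(4+o(1))\varepsilon^2n\bar H(s)\},\qquad n\to\infty .$$
The last step uses Cramér's theorem: the divergence of Bernoulli$(q/(1+\varepsilon))$ from Bernoulli$(q)$ is at most $2q\varepsilon^2$.

### 2.2. From the coupling to deviation inequalities

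Call a $\mathsf P_F$-integrable function $\psi_f$ an *unbiased transform* of $f$ if
$$\bar G(t)\psi_f(t,1,z)+\int_0^t\psi_f(c,0,0)\,G(dc)=f(t,z)\qquad F\text{-a.e.}$$
If $f$ is integrable and vanishes where $\bar G=0$, the true weighting $\psi_f=\delta f(Y,Z)/\bar G(Y)$ is an example. Adding
$$(1-\delta)h_f(Y)-\int_0^Yh_f\,\frac{dG}{\bar G},\qquad h_f(t)=\frac{E[f(T,Z)\mathbf 1_{T>t}]}{\bar H(t)}, \tag{2.4}$$
gives another, provided this term is integrable. This second transform is the linear term of Stute (1996), whose variance is the asymptotic variance of $\sqrt n\,\hat Ff$.

**Corollary 1.** *Let $\mathcal F$ be a countable class of functions with unbiased transforms $\psi_f$, and put $W=\sup_f|\mathsf P_n\psi_f-Ff|$. Let $\varepsilon,s,\Omega$ be as in Theorem 1.*

*(a) For every convex nondecreasing $\Psi\ge0$,*
$$E\Big[\Psi\Big(\sup_f|\hat F_sf-Ff|\Big)\mathbf 1_\Omega\Big]\le E\,\Psi\big((1+\varepsilon)W\big).$$

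*(b) Suppose that $\mathbb P(W>g(x))\le e^{-x}$ for all $x\ge0$, where $g$ is concave and nondecreasing. If $n\bar H(s)\ge64x/\varepsilon^2$, then with probability at least $1-8e^{-x}$ we have $\hat S(s)\le(1+\varepsilon)S(s)$ and*
$$\sup_f|\hat Ff-Ff|\le(1+\varepsilon)\Big\{g(x)+2S(s)\sup_f\sup_{t>s,\,z}|f(t,z)|\Big\}.$$

*Proof.* The measure $Q$ consists of atoms at uncensored observations and a part with bounded density with respect to $F$. The atoms almost surely avoid any given $F$-null set. Fubini's theorem then gives $\mathsf P_Q\psi_f=Qf$, so that on $\Omega$
$$\hat F_sf-Ff=(1+\varepsilon)\,E[\mathsf P'_n\psi_f-Ff\mid\mathcal D].$$
Hence $\sup_f|\hat F_sf-Ff|\le(1+\varepsilon)E[W'\mid\mathcal D]$ on $\Omega$, where $W'$ has the law of $W$. Jensen's inequality proves (a).

For (b), use Lemma 3, the bound (2.1) and $5+e<8$. The signed measure $\hat F-\hat F_s$ is carried by $\{t>s\}$ and has total variation at most $2\hat S(s)$. $\square$

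Neither $\Omega$ nor the factor $1+\varepsilon$ depends on the class, and part (a) requires no boundedness or entropy condition.

**Remark 2.2.** Suppose that $|f(t,z)|\le b\bar G(t)$, $|\psi_f-Ff|\le b$ and $\operatorname{Var}\psi_f\le\sigma^2$ for all $f$. Then, for every $x>0$, with probability at least $1-8e^{-x}$,
$$\sup_f|\hat Ff-Ff|\le(1+\varepsilon)\Big\{EW+\sqrt{\frac{2x(\sigma^2+2b\,EW)}n}+\frac{129\,bx}{\varepsilon^2n}\Big\}.$$
To see this, let $u=64x/(\varepsilon^2n)$. If $u\le1$, apply (b) with $s=t_u$ and Proposition C1. Otherwise the left side is at most $2b\le2bu$. Thus Bousquet's form of Talagrand's inequality keeps its leading constants up to $1+\varepsilon$. With (2.4), $\sigma^2$ can be taken to be the largest asymptotic variance.

## 3. Consistency of the weighted tree on the whole line

We proceed in three steps.

1. We bound $\Delta_\tau$ for all $\tau\le\infty$ (Theorem 2).
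2. We show that no estimator of the criterion improves the order of this bound at $\tau=\infty$ (Theorem 3).
3. We treat the leaf estimates (Corollary 2) and the pruned tree (Proposition 1).

### 3.1. Deviations of the criterion

Let $\varphi_{\gamma,\gamma'}(m)=\{\phi(m,\gamma)-\phi(m,\gamma')\}/(\gamma-\gamma')$, and let $\Phi$ be the class of these functions for $\gamma\ne\gamma'$.

**Assumption 2.** *The functions in $\Phi$ are bounded in absolute value by $B$. There is $w\ge1$ such that, for every probability measure $Q$ and $0<\eta\le1$, the class $\Phi$ is covered by at most $(e/\eta)^w$ balls of radius $\eta B$ in $L^2(Q)$.*

These are Assumptions 2 and 3 of LMT, with their multiplicative constant absorbed into $w$. The rate is given by
$$\rho_\tau(u)=\Big(u\,E\Big[\frac1{\bar G(T\wedge\tau\wedge t_u)}\Big]\Big)^{1/2},\qquad\rho=\rho_\infty .$$
Since $t_u$ is nonincreasing in $u$,
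$$\rho_\tau(cu)\le\sqrt c\,\rho_\tau(u)\qquad\text{for }c\ge1. \tag{3.1}$$

The following theorem replaces Theorem 1 of LMT.

**Theorem 2.** *There is an absolute constant $\mathcal C$ such that, under Assumptions 1 and 2, for all $n\ge1$, $x\ge0$ and $0<\tau\le\infty$,*
$$\mathbb P\Big(\Delta_\tau>\mathcal C B\,\rho_\tau\Big(\frac{d+w+x}n\Big)\Big)\le e^{-x}.$$

*Proof.* Put $u=128(d+w+x)/n$ and $\varrho=\rho_\tau(u)$. By (3.1), it suffices to bound $\Delta_\tau$ by $\mathcal CB\varrho$. If $u\ge1$, then $\Delta_\tau\le2B\le2B\varrho$.

Suppose that $u<1$, and let $s=\tau\wedge t_u$. Then $\bar H(s)\ge u$ and
$$\varrho^2=u\,E\Big[\frac{\mathbf 1_{T\le s}}{\bar G(T)}\Big]+\frac{uS(s)}{\bar G(s)} .$$
The second term is at least $u^2/\bar G(s)^2$, and equals $S(s)^2$ when $s=t_u$. The weight $\mathcal E=\delta\mathbf 1_{Y\le s}/\bar G(Y)$ therefore satisfies
$$\sqrt u\,\|\mathcal E\|_{L^2(\mathsf P_F)}\le\varrho,\qquad u\|\mathcal E\|_\infty\le\varrho,\qquad\text{and}\quad S(s)\le\varrho\ \text{ if }s<\tau. \tag{3.2}$$

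Consider the functions $f=\varphi\mathbf 1_A\mathbf 1_{t\le s}$, for $\varphi\in\Phi$ and $A\in\mathcal A$, with transforms $\psi_f=\mathcal E\varphi\mathbf 1_A$. By dominated convergence, suprema may be restricted to rational or infinite endpoints and to a countable dense subset of $\Gamma$.

Boxes have VC dimension at most $2(d+1)$. By Proposition C2(i) and Assumption 2, the products $\varphi\mathbf 1_A$ have log-covering numbers at most $\mathcal C(d+w)\log(e/\eta)$ at radius $\eta B$, under every probability measure. Reweighting the measure by $\mathcal E^2$ gives the same bound for the $\psi_f$, relative to their envelope $B\mathcal E$. By Proposition C2(ii) and (3.2),
$$EW\le\mathcal CB\|\mathcal E\|_2\sqrt{(d+w)/n}\le\mathcal CB\varrho .$$
By Proposition C1, the hypothesis of Corollary 1(b) holds with
$$g(y)=2EW+B\|\mathcal E\|_2\sqrt{2y/n}+3B\|\mathcal E\|_\infty\,y/n .$$
Take $\varepsilon=1$ and $y=x+3$. Then $64y\le nu\le n\bar H(s)$, and $g(y)\le\mathcal CB\varrho$ by (3.2). With probability at least $1-8e^{-x-3}\ge1-e^{-x}$, we obtain
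$$\sup_f|\hat Ff-Ff|\le\mathcal CB\varrho,\qquad \hat S(s)\le2S(s).$$
If $s=\tau$, this proves the theorem. Otherwise the part of a box beyond $s$ contributes at most $B\{\hat S(s)+S(s)\}\le3B\varrho$. $\square$

**Remark 3.1.** Let $I_\tau=E[1/\bar G(T\wedge\tau)]$, which is at most $1/\bar G(\tau)$. Since $\rho_\tau(u)^2\le uI_\tau$,
$$\mathbb P(\Delta_\tau>y)\le\exp\Big(-\frac{ny^2}{\mathcal CB^2I_\tau}\Big)\qquad\text{for }y\ge\mathcal CB\sqrt{I_\tau(d+w)/n}.$$
For finite $\tau$, a single Gaussian term thus replaces the four terms of LMT. There is no remainder $u_n$, no dependence on a lower bound for $S(\tau)$, and no dependence on the number of values of the discrete covariates.

**Remark 3.2.** As $u\to0$, monotone convergence shows that $\rho(u)=O(\sqrt u)$ exactly when $I_\infty<\infty$. Dominated convergence gives $\rho(u)\to\mathbb P(\bar G(T)=0)$, the mass that can never be observed. If $\bar G=S^\theta$, as for two exponential laws, then
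$$\rho(u)\asymp\begin{cases}u^{1/2},&\theta<1,\\ \{u\log(1/u)\}^{1/2},&\theta=1,\\ u^{1/(1+\theta)},&\theta>1.\end{cases}$$

### 3.2. Optimality of the bound

Take $M\in\{0,1\}$, $\Gamma=[0,1]$ and $\phi(m,\gamma)=(m-\gamma)^2$. Assumption 2 holds with $B=2$ and $w=1$. Theorem 2 and (3.1) then bound $\Delta_\infty$ by $\mathcal C\min\{1,\rho((d+x)/n)\}$ with probability at least $1-e^{-x}$. For any other estimator $\tilde{\mathcal M}$ of the criterion, define $\tilde\Delta_\infty$ as in (1.2).

**Theorem 3.** *Fix any continuous laws for $T$ and $C$. Let $\mathcal P$ be the set of distributions with these marginals, with $M\in\{0,1\}$, and with $C$ independent of $(T,M,\mathbf X)$. For all $n,d\ge1$, $x\ge0$ and every estimator,*
$$\sup_{\mathbb P\in\mathcal P}\ \mathbb P\Big(\tilde\Delta_\infty\ge\frac1{46}\min\Big\{1,\rho\Big(\frac{d+x}n\Big)\Big\}\Big)\ge\frac{e^{-x}}{33}.$$
*The estimator may use both marginal laws and the covariates of censored individuals.*

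The proof is in Appendix B.1. The untruncated estimator (1.1) is therefore minimax optimal up to an absolute constant, simultaneously for all pairs $(S,G)$.

### 3.3. Leaf estimates and pruning

Let $\gamma_A$ and $\hat\gamma_A$ minimize $\mathcal M_A$ and $\hat{\mathcal M}_A$ over $\Gamma$.

**Corollary 2.** *Suppose that $\mathcal M_A(\gamma)-\mathcal M_A(\gamma_A)\ge\mathfrak c\,F(A)(\gamma-\gamma_A)^2$ for some $\mathfrak c>0$ and all $A,\gamma$. Under Assumptions 1 and 2, with probability at least $1-e^{-x}$,*
$$\sup_{A\in\mathcal A}F(A)\,|\hat\gamma_A-\gamma_A|\le\frac{\mathcal CB}{\mathfrak c}\,\rho\Big(\frac{d+w+x}n\Big).$$

*Proof.* Since $\hat{\mathcal M}_A(\hat\gamma_A)\le\hat{\mathcal M}_A(\gamma_A)$, we have $\mathcal M_A(\hat\gamma_A)-\mathcal M_A(\gamma_A)\le\Delta_\infty|\hat\gamma_A-\gamma_A|$. Apply Theorem 2. $\square$

For pruning, we consider the squared loss with $M\in[0,1]=\Gamma$. Let $\pi_0=E[M\mid T,\mathbf X]$, or $\pi_0=E[M\mid\mathbf X]$ if the tree splits on $\mathbf X$ only. Put $\mathcal R(\pi)=F(\pi-\pi_0)^2$. For a tree $\mathcal S$ with $K(\mathcal S)$ leaves, let $\pi^{\mathcal S}$ and $\hat\pi^{\mathcal S}$ equal $\gamma_A$ and $\hat\gamma_A$ on each leaf $A$.

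Fix an integer $\ell\ge\log(2nd)$, and define
$$\hat p_K=\hat S(Y_{(n-K\ell)})\quad\text{if }K\ell<n,\qquad \hat p_K=1\quad\text{otherwise}.$$
This is the Kaplan–Meier mass that remains when only $K\ell$ individuals are still at risk. Without censoring it equals $\min(1,K\ell/n)$, the usual linear form of the penalty. Let $\hat{\mathcal S}$ minimize
$$\hat F(m-\hat\pi^{\mathcal S})^2+\alpha\,\hat p_{K(\mathcal S)}$$
over the subtrees of a maximal tree with at most $n$ leaves. That tree may be grown on the same data.

**Proposition 1.** *There are absolute constants $\alpha_0$ and $\mathcal C$ such that, for $\alpha\ge\alpha_0$, with probability at least $1-\mathcal Ce^{-\ell/32}$,*
$$\mathcal R(\hat\pi^{\hat{\mathcal S}})\le\min_{\mathcal S}\Big\{3\mathcal R(\pi^{\mathcal S})+\mathcal C\alpha\,S\big(t_{K(\mathcal S)\ell/n}\big)\Big\}.$$

The proof is in Appendix B.2. Unlike Proposition 2 of LMT, this result needs no horizon, no lower bound on the masses of the leaves, and no gap between the risks of subtrees. For uncensored oracle inequalities, see Gey and Nedelec (2005) and Xu, Ghosh and Tan (2026).

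## Conclusion

The Kaplan–Meier weighted criterion needs no truncation. Its deviations over all boxes have the minimax order, whatever the tails of the duration and of the censoring. The underlying coupling does not involve trees, so it applies to other procedures built on (1.1).

Two questions remain open. The lower bound concerns all possible leaves, and the leaves of a particular tree may behave better. We have also not treated censoring that is independent of the duration only conditionally on the covariates.

## Appendix A: Main lemmas

**Lemma 1.** *There is an i.i.d. sample of size $n$ from $\mathsf P_F$ such that (2.2) holds almost surely on the event where $r(s)\ge1$ and (2.3) holds.*

*Proof.* We work on the time interval $\{t:\bar H(t)>0\}$, which carries both $\mathsf P_F$ and $\mathsf P_Q$, and use the convention $0/0=0$. Let $N$ be the counting measure of the $O_i$, and $N^1$ its uncensored part. On the uncensored and censored parts of the observation space, respectively, define
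$$\Lambda^1(dt,dz)=\frac{F(dt,dz)}{S(t)},\qquad\Lambda^0(dt)=\frac{G(dt)}{\bar G(t)},$$
and put $\Lambda=\Lambda^0+\Lambda^1$. The same letters denote the time marginals, which are atomless and locally finite. The compensator of $N$ is $r\Lambda$.

*Step 1: a family of couplings.* Independently of the data and of each other, take uniform variables $U_1,\dots,U_n$ on $(0,1)$ and a Poisson measure $\Pi$ with intensity $\Lambda\otimes dv$, $0<v\le n$. Conditional expectations given $\mathcal D$ are obtained by integrating out these variables.

Let $\beta$ be a $[0,1]$-valued process, predictable for the filtration of $N$. We build a point process $N'$ in increasing order of time. With
$$r'(t)=n-N'([0,t)),\qquad J(t)=\beta(t)\,\{r(t)\wedge r'(t)\},$$
the rules are as follows.

- An uncensored $O_i$ is copied into $N'$ if $U_i\le J(Y_i)/r(Y_i)$.
- An uncensored point of $\Pi$ at time $t$ is added if $v\le r'(t)-J(t)$.
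- A censored point of $\Pi$ at time $t$ is added if $v\le r'(t)$.

The candidate times are distinct and locally finite, so $N'$ is well defined. It has at most $n$ points.

In the filtration generated by the points $(O_i,U_i)$ and those of $\Pi$ as they occur, the compensator of $N'$ is
$$\frac Jr\,r\Lambda^1+(r'-J)\Lambda^1+r'\Lambda^0=r'\Lambda .$$
This is predictable for the filtration of $N'$ itself, and is therefore also the compensator in that filtration. The compensator of a marked point process in its own filtration determines its law (Jacod (1975), Theorem 3.4). Thus $N'$ has the law of $N$. Listing its points in uniformly random order gives an i.i.d. sample from $\mathsf P_F$, for any choice of $\beta$.

*Step 2: the conditional mean.* Put
$$\nu=E[N'\mid\mathcal D],\qquad\mu(t)=E[r'(t)\mid\mathcal D]=n-\nu([0,t)),\qquad j(t)=E[J(t)\mid\mathcal D].$$
Given $\mathcal D$, the variables $r'(t)$ and $J(t)$ depend only on the auxiliary variables attached to times before $t$. Averaging the three rules gives
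$$\nu=\mu\Lambda+\frac jr\,(N^1-r\Lambda^1). \tag{A.1}$$

*Step 3: the choice of $\beta$.* Given $\mathcal D$, the process $r'$ is a Markov death chain started at $n$. Put $c_k(t)=\beta(t)\{k\wedge r(t)\}$. The chain leaves state $k$ at rate $k\,d\Lambda-c_k\,d\Lambda^1$, and also with probability $c_k/r$ at each uncensored time of the data. Its distribution $p(t)=(p_0(t),\dots,p_n(t))$ is the unique left-continuous solution of the linear system
$$dp_k=\{(k+1)p_{k+1}-kp_k\}\,d\Lambda+\frac{c_{k+1}p_{k+1}-c_kp_k}{r}\,(dN^1-r\,d\Lambda^1), \tag{A.2}$$
with $p_k(0)=\mathbf 1_{k=n}$ and $p_{n+1}=0$.

For $p\in\mathbb R^{n+1}$, define
$$b(t,p)=\frac{a(t)}{\max\{a(t),\ \sum_k(k\wedge r(t))p_k\}}\quad\text{if }t\le s\wedge Y_{(n)},$$
and $b(t,p)=0$ otherwise. For $t\le s\wedge Y_{(n)}$ we have $\hat S(t-)\ge1/n$, so $a(t)\ge\bar G(s)/2>0$. Hence $b$ takes values in $[0,1]$ and is Lipschitz in $p$, uniformly in $t$.

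Substitute $b(t,p(t))$ for $\beta(t)$ in (A.2). The coefficients are then locally Lipschitz in $p$, with linear growth. Between successive observation times the integrators are continuous, so Picard iteration gives a unique solution. At each observation time, (A.2) prescribes the jump. The resulting $p(t)$ is a measurable function of the points of $N$ before $t$. The process $\beta(t)=b(t,p(t))$ is thus adapted and left-continuous, hence predictable.

Use this $\beta$ in Step 1. Both $p(t)$ and the conditional law of $r'(t)$ solve the linear system (A.2) with this $\beta$, so they coincide. Consequently
$$j(t)=\min\big\{a(t),\,E[r(t)\wedge r'(t)\mid\mathcal D]\big\}\,\mathbf 1_{t\le s\wedge Y_{(n)}} .$$
On the event in the statement, $j=a\mathbf 1_{[0,s]}$.

*Step 4: identification.* Work on that event. Considering $t\le s$ and $t>s$ separately, (1.1) gives
$$\hat F_s=\hat F_s(T\ge t)\,\Lambda^1+\mathbf 1_{t\le s}\frac{\hat S(t-)}{r(t)}(N^1-r\Lambda^1).$$
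We also have $F=S\Lambda^1$. Put $\mu^\circ(t)=n\bar G(t)Q(T\ge t)=n-n\mathsf P_Q(Y<t)$. The uncensored part of $n\mathsf P_Q$ is then
$$n\bar G\,Q=\mu^\circ\Lambda^1+\frac jr(N^1-r\Lambda^1).$$
Its censored part is $\mu^\circ\Lambda^0$, because $G$ is continuous. Subtracting from (A.1) gives $\nu-n\mathsf P_Q=(\mu-\mu^\circ)\Lambda$. Hence
$$(\mu-\mu^\circ)(t)=-\int_0^t(\mu-\mu^\circ)\,d\Lambda .$$
By Gronwall's lemma $\mu=\mu^\circ$, and so $\nu=n\mathsf P_Q$. $\square$

The next lemma uses standard counting process martingales.

**Lemma 2.** *Let $\lambda=n\bar H(s)>0$ and $D=\sup_{t\le s}\{1-r(t)/(n\bar H(t))\}$. Then $\mathbb P(D>y)\le e^{-\lambda y^2/2}$ for $y\ge0$. For $0<y<1$,*
$$\mathbb P\Big(D\le y,\ \sup_{t\le s}\hat S(t)/S(t)>e^y\Big)\le e^{-(1-y)\lambda y^2/2}.$$
*The same bound holds with $(1-\hat G)/\bar G$ in place of $\hat S/S$.*

*Proof.* The process $r(t+)/(n\bar H(t))$ is a martingale, and $r(s+)$ is binomial with mean $\lambda$. For $\zeta>0$,
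$$E\exp\{\zeta(1-r(s+)/\lambda)\}\le\exp\{\zeta^2/(2\lambda)\}.$$
Doob's inequality with $\zeta=\lambda y$ proves the first claim.

Let $L(t)=\int_0^t\mathbf 1_{r>0}(d\Lambda^1-dN^1/r)$. Then $\hat S(t)/S(t)\le e^{L(t)}$ for $t\le Y_{(n)}$. The process
$$\exp\Big\{\zeta L(t)-\int_0^t\mathbf 1_{r>0}\,r\,(e^{-\zeta/r}-1+\zeta/r)\,d\Lambda^1\Big\}$$
is a positive local martingale started at $1$. On $\{D\le y\}$ we have $s\le Y_{(n)}$, and for $t\le s$ the integral is at most
$$\frac{\zeta^2}2\int_0^s\frac{d\Lambda^1}r\le\frac{\zeta^2}{2(1-y)n}\int_0^s\frac{d\Lambda}{\bar H}\le\frac{\zeta^2}{2(1-y)\lambda}.$$
Apply the maximal inequality for positive supermartingales with $\zeta=(1-y)\lambda y$. Exchanging $T$ and $C$ proves the last claim. $\square$

The following fact is known; compare Lemma 1 of Panchenko (2003).

**Lemma 3.** *Let $W\ge0$ satisfy $\mathbb P(W>g(x))\le e^{-x}$ for all $x\ge0$, where $g$ is concave and nondecreasing. Then $\mathbb P(E[W\mid\mathcal D]>g(x))\le e^{1-x}$.*

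*Proof.* We may take $x>1$. Let $c\ge0$ be the slope of a supporting line of $g$ at $x$. If $c=0$, then $W\le g(x)$ almost surely. Otherwise $\xi=x+(W-g(x))/c$ satisfies $\mathbb P(\xi>y)\le e^{-y}$ for $y\ge0$. By the inequalities of Markov and Jensen,
$$\mathbb P(E[\xi\mid\mathcal D]>x)\le E(\xi-x+1)_+\le e^{1-x}.\qquad\square$$

## Appendix B: Remaining proofs

### B.1. Proof of Theorem 3

Put $u=\min\{1,\max(d,x)/n\}$ and $\varrho=\rho(u)$. By (3.1) and $\rho(1)=1$, the threshold in the theorem is at most $\varrho/32$. Define
$$h(t)=\frac{u}{4\varrho\,\bar G(t\wedge t_u)} .$$
Since $u/\bar G(t_u)=S(t_u)\le\varrho$ and $\bar G(t)\le\bar G(t\wedge t_u)$,
$$0<h\le\tfrac14,\qquad Eh(T)=\varrho/4,\qquad E[\bar G(T)h(T)^2]\le u/16 .$$

Let $\mathbf X$ be independent of $T$ and uniform on the unit vectors $e_1,\dots,e_d$. For $\omega\in\{-1,1\}^d\cup\{0\}$, define $\mathbb P_\omega\in\mathcal P$ by
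$$E[1-2M\mid T,\mathbf X=e_j]=\omega_jh(T).$$
The likelihood ratio of one observation $(Y,\delta,\delta M,\mathbf X)$ with respect to $\mathbb P_0$ is $1+\delta(1-2M)\omega_jh(Y)$ on $\{\mathbf X=e_j\}$. The likelihood ratio $L_\omega$ of the sample therefore satisfies
$$E_0L_\omega^2\le e^{nu/16}. \tag{B.1}$$

For $J\subset\{1,\dots,d\}$, the box $A_J=\{x^{(j)}\le1/2\text{ for all }j\notin J\}$ contains $(t,e_j)$ exactly when $j\in J$. Under $\mathbb P_\omega$,
$$\vartheta_J(\omega):=\mathcal M_{A_J}(1)-\mathcal M_{A_J}(0)=\frac\varrho{4d}\sum_{j\in J}\omega_j .$$
Let $\tilde\vartheta_J$ be the corresponding estimates, and put $\mathcal B_\omega=\{\max_J|\tilde\vartheta_J-\vartheta_J(\omega)|<\varrho/32\}$. It suffices to find $\omega$ with $\mathbb P_\omega(\mathcal B_\omega^c)\ge e^{-x}/33$.

*Case $x\le d$.* Suppose that two sign vectors $\omega,\omega'$ differ in $k$ places. Taking for $J$ the larger of $\{j:\omega_j>\omega'_j\}$ and $\{j:\omega_j<\omega'_j\}$ gives $|\vartheta_J(\omega)-\vartheta_J(\omega')|\ge\varrho k/(4d)$. So $\mathcal B_\omega$ and $\mathcal B_{\omega'}$ can intersect only if $k<d/4$. By Hoeffding's inequality, $2^{-d}\sum_\omega\mathbf 1_{\mathcal B_\omega}\le e^{-d/8}$, where the sum is over sign vectors. The Cauchy–Schwarz inequality and (B.1) give
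$$2^{-d}\sum_\omega\mathbb P_\omega(\mathcal B_\omega)\le(e^{d/16}e^{-d/8})^{1/2}\le e^{-1/32}\le\tfrac{32}{33}.$$

*Case $x>d$.* Let $\omega=(1,\dots,1)$. The events $\mathcal B_\omega$ and $\mathcal B_0$ are disjoint. By (B.1) and Jensen's inequality, the Kullback–Leibler divergence of the sample law under $\omega$ from that under $0$ is at most $x/16$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov (2009), Lemma 2.6). Thus one of $\mathbb P_\omega(\mathcal B_\omega^c)$ and $\mathbb P_0(\mathcal B_0^c)$ is at least $\frac14e^{-x/16}$. $\square$

### B.2. Proof of Proposition 1

Put $\varsigma(u)=S(t_u)=(u\wedge1)/\bar G(t_u)$ and $\varsigma_K=\varsigma(K\ell/n)$. The function $\varsigma$ is nondecreasing. It satisfies $\varsigma(u)\ge u\wedge1$ and $\varsigma(cu)\le c\,\varsigma(u)$ for $c\ge1$.

*Step 1: one function.* If $|f|\le1$ and $y\ge1$, then with probability at least $1-8e^{-y}$,
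$$|\hat Ff-Ff|\le\tfrac18Ff^2+\mathcal C\varsigma(y/n). \tag{B.2}$$
This is trivial if $u=64y/n\ge1$. Otherwise let $s=t_u$. The transform $\delta f\mathbf 1_{Y\le s}/\bar G(Y)$ is bounded by $\varsigma(u)/u$ and has variance at most $\sigma^2=Ff^2\,\varsigma(u)/u$. Also $EW\le\sigma/\sqrt n$. Proposition C1 and Corollary 1(b), with $\varepsilon=1$, bound the contribution of $\{t\le s\}$ by $\mathcal C\{(\varsigma(u)Ff^2)^{1/2}+\varsigma(u)\}$. On the same event, $\{t>s\}$ contributes at most $3\varsigma(u)$. The arithmetic–geometric mean inequality gives (B.2).

*Step 2: all trees.* Let $\pi$ be a $[0,1]$-valued tree function with $K\le n$ leaves. Put $f_\pi=(m-\pi)^2-(m-\pi_0)^2$. Then
$$|f_\pi|\le1,\qquad Ff_\pi=\mathcal R(\pi),\qquad Ff_\pi^2\le4\mathcal R(\pi),\qquad|f_\pi-f_{\pi'}|\le2|\pi-\pi'| .$$
For each coordinate, let $q_i$ be its quantile of order $i/n$ under $F$, with $q_0=-\infty$ and $q_n=\infty$. Define $\bar\pi$ by replacing each threshold in $[q_i,q_{i+1})$ by $q_i$, and rounding the leaf values down to multiples of $1/n$. Let $V$ be the union of the $K-1$ corresponding open slabs $(q_i,q_{i+1})$. Then
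$$|\pi-\bar\pi|\le1/n+\mathbf 1_V,\qquad F(V)\le K/n\le\varsigma_K .$$
Counting shapes, variables, thresholds and values, the number of pairs $(\bar\pi,V)$ is at most $\{4(d+1)n(n+1)\}^K\le e^{4K\ell}$.

Apply (B.2) with $y=5K\ell$ to every $f_{\bar\pi}$ and $\mathbf 1_V$, and take a union bound over $K$. With probability at least $1-\mathcal Ce^{-\ell}$, for all $K\le n$ and all such $\pi$,
$$|\hat Ff_\pi-\mathcal R(\pi)|\le\tfrac12\mathcal R(\pi)+\mathcal C_1\varsigma_K, \tag{B.3}$$
where $\mathcal C_1$ is an absolute constant.

*Step 3: the penalty.* We claim that, with probability at least $1-\mathcal Ce^{-\ell/32}$,
$$\varsigma_K/4\le\hat p_K\le4\varsigma_K\qquad\text{for all }K. \tag{B.4}$$
Let $k=K\ell$. If $k\ge n/2$, both $\hat p_K$ and $\varsigma_K$ lie in $[1/2,1]$. Otherwise apply Lemma 2 with $s=t_{2k/n}$ and $y=1/5$. With probability at least $1-3e^{-k/32}$,
$$r(s)>k,\qquad\hat S(s)\le2S(s),\qquad1-\hat G(s)\le2\bar G(s).$$
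Then $Y_{(n-k)}\ge s$, so $\hat p_K\le2\varsigma(2k/n)\le4\varsigma_K$. Moreover,
$$\hat p_K=\frac{k/n}{1-\hat G(Y_{(n-k)})}\ge\frac{k}{2n\bar G(s)}=\frac{\varsigma(2k/n)}4\ge\frac{\varsigma_K}4 .$$
A union bound proves (B.4).

*Step 4: conclusion.* Take $\alpha_0=4\mathcal C_1$, and write $\hat\pi=\hat\pi^{\hat{\mathcal S}}$. For a subtree $\mathcal S$ with $K$ leaves, (B.3), (B.4) and the definition of $\hat{\mathcal S}$ give
$$\tfrac12\mathcal R(\hat\pi)\le\hat Ff_{\hat\pi}+\alpha\hat p_{K(\hat{\mathcal S})}\le\hat Ff_{\pi^{\mathcal S}}+\alpha\hat p_K\le\tfrac32\mathcal R(\pi^{\mathcal S})+(\mathcal C_1+4\alpha)\varsigma_K.\qquad\square$$

## Appendix C: Inequalities for independent observations

Let $\mathcal G$ be a countable class of functions, and put $W=\sup_{\psi\in\mathcal G}|\mathsf P_n\psi-\mathsf P_F\psi|$.

**Proposition C1** (Bousquet (2002)). *If $|\psi-\mathsf P_F\psi|\le b$ and $\operatorname{Var}\psi\le\sigma^2$ on $\mathcal G$, then with probability at least $1-e^{-x}$,*
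$$W\le EW+\sqrt{\frac{2x(\sigma^2+2b\,EW)}n}+\frac{bx}{3n}\le2EW+\sigma\sqrt{\frac{2x}n}+\frac{4bx}{3n}.$$

**Proposition C2** (van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1).

*(i) The indicators of a class of sets of VC dimension $v\ge1$ have $L^2(Q)$ log-covering numbers at most $\mathcal Cv\log(e/\eta)$ at radius $\eta\in(0,1]$, for every probability measure $Q$.*

*(ii) Let $\mathcal G$ have envelope $\mathcal E$, and let $v\ge1$. Suppose that its $L^2(Q)$ log-covering numbers at radius $\eta\|\mathcal E\|_{L^2(Q)}$ are at most $v\log(e/\eta)$, for all $\eta\in(0,1]$ and all finitely supported $Q$ with $Q\mathcal E^2>0$. Then $EW\le\mathcal C\|\mathcal E\|_{L^2(\mathsf P_F)}\sqrt{v/n}$.*
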